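# Regular Inference for State Machines using Data Domains of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state machine that stores data values and compares them for equality can be inferred from its behavior on a finite set of values. Berg, Jonsson and Raffelt showed that $m+\max(m,n)+1$ values suffice for machines with $m$ variables and $n$ parameters per input. We determine the exact number: it is $m+n+1$ if $n\le m$, and $m+n$ otherwise. For inputs with one parameter and $m\ge1$, this replaces $2m+1$ by $m+2$. The same number is exact for bisimilarity of nondeterministic machines. We show how to fold a machine inferred on so small a domain into symbolic form, and how to reduce any counterexample to $m+n+1$ values with a number of membership queries linear in its length. Finally, we extend the bound to a general class of domains with further operations. This yields the optimal dimension for vectors over a finite field, and the asymptotically optimal exponent for uninterpreted relations.

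## 1 Introduction

Tools for model checking and test generation need a model of the system they examine, and for many components no model has been written. Regular inference, or automata learning [1], obtains one by experiment. In its basic form it needs a finite alphabet, whereas protocol messages carry addresses and identifiers from very large domains.

Berg, Jonsson and Raffelt [2] bridged this gap for *Symbolic Mealy machines*, which store such values and test them for equality. They infer the finite instance of the machine on a small domain $E$, and fold it into symbolic form. The method rests on their Theorem 2, a *cutoff* theorem: two machines with at most $m$ variables and $n$ parameters per input are equivalent on all domains if they are equivalent on one with $m+\max(m,n)+1$ values. This number governs the cost of inference, since the finite instance has up to $|E|^m$ states per location.

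The term $2m$ looks unavoidable, because two machines can hold $2m$ different values between them. In this paper, we show that it can be avoided. For $m\ge0$ and $n\ge1$, the exact cutoff is

$$
c(m,n)=\begin{cases}m+n+1&\text{if } n\le m,\\ m+n&\text{if } n>m.\end{cases}
$$

This is smaller than the bound of [2] whenever $m\ne n$, and it also holds for bisimilarity (Theorem 2). We then develop the result in three directions.

- A symbolic machine can be recovered in polynomial time from its instance on $c(m,n)$ values (Theorem 1).
- A counterexample with arbitrarily many values can be turned into one with $m+n+1$ values by black-box experiments (Lemma 3). Consequently, any finite-state inference algorithm extends to symbolic machines, and is never run on more than $m+n+1$ values (Theorem 3).
- For a general class of structured domains, it is enough that $E$ can imitate $m+n+1$ values at a time (Theorem 4). We obtain nearly matching bounds for uninterpreted relations (Theorem 5) and the exact bound for linear operations (Theorem 6).

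Our approach avoids the product of the two machines. When one machine remembers a value that the other has forgotten, we compare the first machine with a renamed copy of itself. The two copies differ in only one stored value.

**Organization.** Sections 2 and 3 define the machines. Section 4 contains the lemmas on small domains and counterexamples, and Section 5 the folding. The theorems for equality are proved in Section 6, and those for other domains in Section 7. Section 8 concludes.

**Related Work.** Reductions to finite domains are a theme of the theory of data independence [3–5]. Kaminski and Francez [6] showed that a single register automaton can reuse values it has forgotten. Sakamoto [7] reduced equivalence and inference of simple deterministic finite-memory automata to finite alphabets. Murawski, Ramsay and Tzevelekos [8] decide bisimilarity of automata with $r$ registers using $2r+2$ values; their model also has global freshness, which we do not treat. We know of no earlier general cutoff for equivalence below $2m+1$.

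Later inference algorithms work directly with symbolic or nominal representations [9–12]. Their worst-case query bounds are exponential in the length of suffixes or counterexamples. Balachander et al. [13] obtain a polynomial algorithm for a subclass, using an additional oracle that reveals the values to be remembered.

We use least supports [14], also known as memorable values [15]. The idea of discarding, by transitivity, values that two equivalent states do not share appears in the active names of [16] and the characteristic sets of [8]. Our task is to carry it out when hardly any spare values exist. Detecting memorable values by renaming is as in [9], and binary search in counterexamples is due to [17]. Section 7 uses existential pebble games [18] and adapts a graph construction found in [19].

## 2 Mealy Machines

A *Mealy machine* $\mathcal M$ has input and output alphabets, a set of states with an initial state $q_0$, a transition function $\delta$, and an output function $\lambda$. Both functions are total and extend to words as usual. We put $\lambda_{\mathcal M}(u)=\lambda(q_0,u)$. Two states or machines are *equivalent* if they give the same output on every input word. A machine is *minimized* if its states are reachable and pairwise inequivalent.

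In a *nondeterministic* Mealy machine, a state and an input determine a finite set of pairs of an output and a successor. Such machines are compared by bisimilarity, with input/output pairs as labels. For deterministic machines, bisimilarity is equivalence.

## 3 Symbolic Mealy Machines

We use the model of [2]. There are finitely many input and output *actions*, each with an arity. A *symbol* over a domain is a term $\alpha(d_1,\dots,d_k)$, where $\alpha$ has arity $k$ and the $d_i$ are in the domain. We write $\mathrm{val}(u)$ for the set of values in a symbol or word $u$.

**Definition 1 (Symbolic Mealy machine).** A Symbolic Mealy machine has finitely many locations, each with a tuple of variables, and an initial location without variables. It has finitely many transitions

$$l\xrightarrow{\alpha(\bar p);\,g\,/\,\bar v:=\bar y;\,\beta(\bar z)}l'.$$

The guard $g$ is a conjunction of equalities and inequalities between the parameters $\bar p$ and the variables of $l$. The tuple $\bar v$ lists the variables of $l'$. The entries of $\bar y$ and $\bar z$ are parameters or variables of $l$. In every reachable state, each input symbol enables exactly one transition. □

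Dropping the last requirement gives *nondeterministic* machines. Machines are deterministic unless we say otherwise. An *$(m,n)$-machine* has at most $m$ variables per location and input arities at most $n$, where $n\ge1$. On a domain $E$, a machine $A$ defines a Mealy machine $A_E$, whose states are locations with values for their variables. Two machines are *equivalent* if they are equivalent on every domain.

**Example.** A filter has input actions $\mathit{allow}(p)$ and $\mathit{deny}(p)$. The first action fixes its mode, and later actions matter only through their parameters. It answers *ok* while it collects two distinct values. Afterwards it answers *yes* or *no*. In allow mode it says *yes* exactly to the two stored values, and in deny mode exactly to the other values. This is a $(2,1)$-machine with five locations. On $E=\{1,2,3,4\}$, allowing $\{1,2\}$ is equivalent to denying $\{3,4\}$, although these states differ on larger domains.

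**Supports.** Fix an infinite domain $D$ containing $E$, and let $G$ be its group of permutations. Let $G_S$ be the subgroup fixing each element of $S$. The set $S$ *supports* an object if $G_S$ fixes that object. An object $f$ with a finite support has a least one, $\mathrm{supp}\,f$, and $\mathrm{supp}\,\pi f=\pi(\mathrm{supp}\,f)$ for $\pi\in G$ [14].

**Behaviors.** There is one *behavior* of depth $0$. A behavior $f$ of depth $t+1$ maps each input symbol $a$ over $D$ to a finite set $f(a)$ of pairs $(b,f')$, where $b$ is an output symbol and $f'$ is a behavior of depth $t$. Permutations act by $(\pi f)(\pi a)=\pi(f(a))$. A behavior is *bounded* if it has a support of size at most $m$ and all behaviors occurring in it are bounded. Unfolding a state of a possibly nondeterministic $(m,n)$-machine gives a bounded behavior of each depth.

For bounded $f$ and $(b,f')\in f(a)$, we have

$$\mathrm{val}(b)\cup\mathrm{supp}\,f'\subseteq\mathrm{supp}\,f\cup\mathrm{val}(a).\tag{1}$$

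Indeed, the union of the left sides over $f(a)$ is finite, and is invariant under all permutations that fix the right side pointwise.

We define by induction when $f$ and $g$ *agree on $E$*, written $f\approx g$. At depth $0$ this always holds. At greater depth it means that, for each $a$ over $E$, every $(b,f')\in f(a)$ is matched by some $(b,g')\in g(a)$ with $f'\approx g'$, and conversely. This equivalence relation is preserved by permutations that map $E$ onto itself. Since branching is finite, two states over $E$ are bisimilar on $E$ exactly when their behaviors agree on $E$ at every depth [20].

For a deterministic machine, the *residual* $r_u$ is the function $v\mapsto\lambda(\delta(q_0,u),v)$ over $D$. It carries the same information as the behaviors of $\delta(q_0,u)$ at all depths. Its support has at most $m$ elements, and (1) holds with $f=r_u$ and $f'=r_{ua}$.

## 4 Inference on Small Domains

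A *Learner* has access to an unknown machine through two kinds of queries. A *membership query* returns the output on a given word. An *equivalence query* either confirms a hypothesized symbolic machine or returns a *counterexample*, a word over any domain on which the hypothesis is wrong.

We first show that behaviors are determined by what can be observed on a small domain.

**Lemma 1.** *Let $|E|\ge c(m,n)$. Let $f$ and $g$ be bounded behaviors of the same depth, such that $\mathrm{supp}\,f\cup\mathrm{supp}\,g$ is a subset of $E$ with at most $m+n$ elements. If $f\approx g$, then $f=g$.*

*Proof.* We use induction on the depth $t$. The case $t=0$ is trivial. For $t>0$, the induction hypothesis has the following consequence.

> (∗) Let $h\approx h'$ be bounded behaviors of depth $t$. If $\mathrm{supp}\,h\cup\mathrm{supp}\,h'\cup\mathrm{val}(a)$ is a subset of $E$ with at most $m+n$ elements, then $h(a)=h'(a)$.

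Indeed, by (1), matching successors have their supports in that subset, so they are equal.

Let $S=\mathrm{supp}\,f$ and $T=\mathrm{supp}\,g$. We show that $S=T$. Suppose that $x\in S\setminus T$, and put $C=S\setminus\{x\}$. For $z\notin C$, let $f^z=\pi f$, where $\pi\in G_C$ maps $x$ to $z$. This does not depend on the choice of $\pi$, and $f^z$ has support $C\cup\{z\}$.

There is a value $y\in E\setminus(S\cup T)$: either $|E|>m+n$, or $n>m$ and $|S\cup T|\le2m<|E|$. Swapping $x$ and $y$ preserves $E$ and fixes $g$, so $f^y\approx g\approx f^x$. Applying permutations of $E\setminus C$ gives

$$f^z\approx f^{z'}\quad\text{for all }z,z'\in E\setminus C.\tag{2}$$

It follows that, for $z,z'\in D\setminus C$ and any symbol $a$,

$$f^z(a)=f^{z'}(a)\quad\text{whenever }|C\cup\{z,z'\}\cup\mathrm{val}(a)|\le m+n.\tag{3}$$

To see this, move the displayed set into $E$ by an element of $G_C$, and use (2) and (∗).

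We now remove the size condition from (3). If $\mathrm{val}(a)\subseteq C$, it holds already, since $|C|+2\le m+1\le m+n$. Otherwise, choose $e\in\mathrm{val}(a)\setminus C$. Since $e$ occurs in $a$, the set $C\cup\{z,e\}\cup\mathrm{val}(a)$ has at most $m+n$ elements, and likewise for $z'$. Two applications of (3) give

$$f^z(a)=f^e(a)=f^{z'}(a).$$

Thus all the $f^z$ are equal, so $C$ supports $f$. This contradicts the minimality of $S$. Hence $S\subseteq T$, and by symmetry $S=T$.

Finally, for any $a$, the set $S\cup\mathrm{val}(a)$ has at most $m+n$ elements. Some $\pi\in G_S$ moves it into $E$, and $\pi$ fixes $f$ and $g$. By (∗), $f(\pi a)=g(\pi a)$, so $f(a)=g(a)$. □

Applied at every depth, the lemma also holds for residuals.

We turn to counterexamples with too many values. In [2], the Learner searches for a map of these values into a smaller set that preserves the counterexample. Such a map need not exist, even with one variable. Consider a machine that says *yes* to a final action if no two consecutive values were equal, and a hypothesis that always says *no*. If every two values are consecutive somewhere in the counterexample, then no two can be identified.

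We therefore rename each symbol separately. The renamings are found along the paths of the next lemma.

**Lemma 2.** *Let $X$ and $Y$ each have fewer than $|E|$ elements, and let $S\subseteq X$ and $T\subseteq Y$. Form a graph whose left vertices are the injections $X\to E$ and whose right vertices are the injections $Y\to E$. Join two left vertices if they agree on $S$, two right vertices if they agree on $T$, and a left and a right vertex if they agree on $X\cap Y$. If a left vertex $\varphi$ and a right vertex $\psi$ agree on $S\cap T$, then a path between them of length at most $6|X|+1$ can be computed in polynomial time.*

*Proof.* Extend $\psi|_{X\cap Y}$ to a left vertex $\varphi^*$, which is adjacent to $\psi$. Transform $\varphi$ into $\varphi^*$ by treating each $x\in X$ in turn. If the image of $x$ is not yet $\varphi^*(x)$, first move the element occupying $\varphi^*(x)$, if any, to an unused value, and then move $x$. An element at its target is never moved. So there are at most $2|X|$ moves, each changing the image of one element outside $S\cap T$.

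Consider a move from $\varphi_1$ to $\varphi_2$ at $x$. If $x\notin S$, it is an edge. Otherwise $x\notin T$. Extend $\varphi_1|_{X\cap Y}$ to a right vertex $\psi_1$ that avoids the value $\varphi_2(x)$. This is possible because $\varphi_1$ avoids that value and $|Y|<|E|$. If $x\in Y$, obtain $\psi_2$ from $\psi_1$ by sending $x$ to $\varphi_2(x)$; if not, let $\psi_2=\psi_1$. Then $\varphi_1,\psi_1,\psi_2,\varphi_2$ realizes the move with at most three edges. □

**Lemma 3.** *Let $A$ and $B$ be $(m,n)$-machines, accessible through membership queries, which differ on a given word $w$ of length $t$. Let $2\le|E|<\infty$. Without knowing $m$, in polynomial time and with $O(t\,|E|\log|E|)$ queries, one can either find a word over $E$ on which they differ, or establish that $|E|\le m+n$.*

*Proof.* By truncating and renaming $w=a_1\cdots a_t$, assume that the last outputs differ and that $\mathrm{val}(w)\cap E=\emptyset$. Let $u_i=a_1\cdots a_i$. For an injection $h$ from a subset of $\mathrm{val}(w)$ into $E$, let $h(u)$ result from replacing the values in the domain of $h$ and leaving the others unchanged. For a word $v$ over $E$ of length $t-i$, let $A_i(h,v)$ be the last output of $A$ on $h(u_i)v$. Define $B_i(h,v)$ likewise.

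For $i<t$, let $P_i$ be the support of the residual of $A$ after $u_i$. Let $P_t$ be the set of values in its last output. Then $P_0=\emptyset$, and by (1), $P_i\subseteq P_{i-1}\cup\mathrm{val}(a_i)$. The latter set has at most $m+n$ elements. Since $h(u_i)$ is the image of $u_i$ under the permutation swapping each $d$ in the domain of $h$ with $h(d)$, the answer $A_i(h,v)$ depends on $h$ only through $h|_{P_i}$.

The sets $P_i$ are unknown. We maintain subsets $S_i\subseteq P_i$, and corresponding sets $T_i$ for $B$. Initially they are empty for $i<t$, while $S_t$ and $T_t$ contain all values of the respective last outputs.

A *witness at $i$* consists of injections $h:S_i\to E$ and $h':T_i\to E$ that agree on $S_i\cap T_i$, and a word $v$ with $A_i(h,v)\ne B_i(h',v)$. A witness at $0$ gives the required word. We maintain witnesses at positions $i,\dots,t$ and try to decrease $i$.

*The first witness.* If $S_t$ or $T_t$ has at least $|E|$ elements, report $|E|\le m+n$. If the last outputs have different actions, any compatible $h,h'$ will do. Otherwise, some parameter position holds $x$ in the output of $A$ and $y\ne x$ in that of $B$. Inject $(S_t\cap T_t)\cup\{x,y\}$ into $E$, and extend this map separately to $S_t\cup\{y\}$ and to $T_t\cup\{x\}$. Restricting to $S_t$ and $T_t$ gives a witness at $t$.

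*One round.* Given the witness $(h,h',v)$ at $i>0$, put

$$X=S_{i-1}\cup\mathrm{val}(a_i)\cup S_i,\qquad Y=T_{i-1}\cup\mathrm{val}(a_i)\cup T_i.$$

Both sets have at most $m+n$ elements. If one has at least $|E|$ elements, report $|E|\le m+n$.

Otherwise, extend $h$ to $X$ and $h'$ to $Y$, and connect them by Lemma 2 with $S=S_i$ and $T=T_i$. Label a left vertex $\varphi$ by $A_i(\varphi|_{S_i},v)$ and a right vertex $\psi$ by $B_i(\psi|_{T_i},v)$. The ends of the path have different labels, so binary search finds an edge with different labels. It must join a left vertex $\varphi$ to a right vertex $\psi$. These agree on $\mathrm{val}(a_i)$ and on $S_{i-1}\cap T_{i-1}$. Put $v'=\varphi(a_i)v=\psi(a_i)v$, and test

$$A_i(\varphi|_{S_i},v)\overset?=A_i(\varphi,v)=A_{i-1}(\varphi,v')\overset?=A_{i-1}(\varphi|_{S_{i-1}},v').$$

The two middle expressions denote the same query. Make the corresponding tests for $B$ and $\psi$. If all succeed, then $(\varphi|_{S_{i-1}},\psi|_{T_{i-1}},v')$ is a witness at $i-1$.

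Suppose that a test fails, say for $A$ at $j\in\{i-1,i\}$. Remove the elements of $X\setminus S_j$ from the domain of $\varphi$ one at a time. Binary search finds an element whose removal changes the answer. It lies in $P_j\setminus S_j$, and we add it to $S_j$. If $j=i$, we discard the witness at $i$. In that case $i<t$, because $S_t=P_t$, and the witnesses at later positions remain valid.

Each round either adds a witness, or enlarges a set and discards at most one witness. There are at most $2t|E|$ enlargements. Hence there are $O(t|E|)$ rounds, each with $O(\log|E|)$ queries. □

## 5 Folding Mealy Machines into Symbolic Mealy Machines

The transformation in [2] assigns one set of remembered values to each state of the finite machine. On our domains this is impossible. In the filter on four values, the same state must remember $\{1,2\}$ if it was reached in allow mode, and $\{3,4\}$ if it was reached in deny mode. We therefore split states before merging them.

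The input is a bound $\mu$ with $0\le\mu\le|E|-n$, and a minimized finite Mealy machine $\mathcal M$ over $E$. We assume that $\mathcal M$ is *symmetric*: $\lambda_{\mathcal M}(\sigma u)=\sigma\lambda_{\mathcal M}(u)$ for every permutation $\sigma$ of $E$. Then $\sigma\delta(q_0,u)=\delta(q_0,\sigma u)$ defines an action on states that commutes with $\delta$ and $\lambda$. Write $d\simeq_q d'$ if swapping $d$ and $d'$ fixes $q$. This is an equivalence relation, since the permutations fixing $q$ form a group.

**Step One.** A *marked state* is a pair $(q,F)$, where $F$ is a class of $\simeq_q$. The class represents the values that are not remembered. Starting from $(q_0,E)$, we compute the reachable marked states breadth first. The successor of $(q,F)$ on $a$ is $(q',F')$, where $q'=\delta(q,a)$ and $F'$ is chosen as follows.

- If $F\setminus\mathrm{val}(a)$ is nonempty, $F'$ is the class of $\simeq_{q'}$ containing it. There is such a class, since a swap within this set fixes both $q$ and $a$.
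- Otherwise, $F'$ is the class containing more than half of $E$.

The folding *fails* if $F'$ does not exist, if $|E\setminus F'|>\mu$, or if $\lambda(q,a)$ contains a value from $F\setminus\mathrm{val}(a)$. For the filter, 15 states give 21 marked states.

**Step Two.** The rule above commutes with permutations of $E$, so these act on the reachable marked states. We take the orbits as locations, with that of $(q_0,E)$ as the initial one. For each location $l$, choose a representative $(q_l,F_l)$ and an enumeration $\bar d_l$ of $E\setminus F_l$. The location has one variable for each entry of $\bar d_l$. For the filter, we recover five locations.

**Step Three.** Consider a location $l$, an input action, and a satisfiable guard that specifies all equalities among variables and parameters, with the variables distinct. Since $\mu+n\le|E|$, some symbol $a$ over $E$ satisfies the guard when the variables hold $\bar d_l$. Write the successor of $(q_l,F_l)$ on $a$ as $\tau(q_{l'},F_{l'})$.

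By Step One, all values in $\tau\bar d_{l'}$ and in $\lambda(q_l,a)$ occur in $\bar d_l$ or in $a$. Replacing them by the corresponding variables or parameters gives the assignment and the output of a transition from $l$ to $l'$ with this guard.

## 6 Correctness and Complexity

We first prove the folding correct, and then establish the cutoff.

**Theorem 1.** *The folding takes time polynomial in $|E|$ and the size of $\mathcal M$.*

*(a) If it succeeds, its result $H$ is a $(\mu,n)$-machine and $H_E$ is equivalent to $\mathcal M$.*

*(b) Let $\mathcal M$ be equivalent to $A_E$ for an $(m,n)$-machine $A$, where $|E|\ge c(m,n)$ and $m\le\mu$. Then the folding succeeds and $H$ is an $(m,n)$-machine.*

*Proof.* Each state has at most $|E|$ markings. The action of swaps is computed from access words, and orbits are found by a search along swaps. Each location has at most one guard per input symbol. This gives the time bound.

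(a) The variables of $H$ always hold distinct values, so $H$ is deterministic and complete. We show that the state $(l,\sigma\bar d_l)$ of $H_E$ is equivalent to $\sigma q_l$, for every permutation $\sigma$ of $E$.

An input $b$ satisfies exactly one guard. Let $a$, $\tau$ and $l'$ be the choices made for that guard. There is a permutation $\sigma'$ with $\sigma'\bar d_l=\sigma\bar d_l$ and $\sigma'a=b$. Since $\sigma^{-1}\sigma'$ only permutes $F_l$, we have $\sigma'q_l=\sigma q_l$. Both machines therefore output $\sigma'\lambda(q_l,a)$. They move to $(l',\sigma'\tau\bar d_{l'})$ and $\sigma'\tau q_{l'}$, which is again a pair of the stated form. The claim follows by induction on the length of the input.

(b) Let $u$ be a word over $E$, and let $q=\delta(q_0,u)$. The set $F_u=E\setminus\mathrm{supp}\,r_u$ is nonempty, and its elements are $\simeq_q$-equivalent. It is a whole class. Otherwise, a swap $\sigma$ of some $x\in\mathrm{supp}\,r_u$ with some $y\in F_u$ would fix $q$. Then $r_u$ and $\sigma r_u$ would agree on $E$, and their supports together would have at most $m+1$ elements. Lemma 1 would make them equal, although their supports differ.

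By induction on $u$, the marked state reached by $u$ is $(q,F_u)$. If $F_u\setminus\mathrm{val}(a)$ is nonempty, it lies in $F_{ua}$ by (1), so the first rule selects $F_{ua}$. If it is empty, then $|E|=m+n$ and $n>m$. Hence $|F_{ua}|\ge n>|E|/2$, and the second rule selects $F_{ua}$. In both cases $|E\setminus F_{ua}|\le m$, and the condition on outputs holds by (1). □

**Theorem 2.** *Let $A$ and $B$ be $(m,n)$-machines with the same actions, and let $|E|\ge c(m,n)$. If $A_E$ and $B_E$ are equivalent, then $A$ and $B$ are equivalent on every domain. The same holds for bisimilarity of nondeterministic $(m,n)$-machines. Both statements fail whenever $|E|<c(m,n)$.*

*Proof.* Given any domain, choose the infinite domain $D$ to contain both it and $E$. The initial behaviors of $A$ and $B$ have empty support and agree on $E$. By Lemma 1, they are equal at every depth. In particular they agree on the given domain.

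For the lower bound, we use deterministic machines with one input action, of arity $n$. Each machine begins by storing the first $m$ distinct values $d_1,\dots,d_m$ that occur as first parameters. Its output is *no* unless specified otherwise.

First, let $A$ then say *yes* to each symbol with $n$ distinct parameters that are not stored. This machine is not equivalent to the one that always says *no*, but the two agree on every domain with fewer than $m+n$ values.

Next, let $n\le m$. Both $A$ and $B$ wait for a symbol with $n$ distinct unstored parameters $e_1,\dots,e_n$. Machine $A$ then keeps only the $e_i$, and from then on says *yes* if the first parameter is one of them. Machine $B$ keeps the $d_i$, and from then on says *yes* if the first parameter is not one of them. On $m+n$ values the two tests coincide. On larger domains they differ. □

Since Lemma 1 is applied at each depth separately, a shortest counterexample over $E$ is no longer than a shortest one over any other domain.

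The theorem cannot be obtained by showing that $E$ exercises all runs of the product. Let $A$ store the first $m$ values and $B$ the next $m$. Let each check that its values are distinct, and let $A$ also check that the second group avoids the first. Let each say *yes* if its checks succeeded and the next symbol has $n$ distinct parameters that it has not stored. Both say *yes* only on words with at least $2m+n$ values.

By Theorems 1 and 2, folding the minimized version of $A_E$ with $|E|=c(m,n)$ and $\mu=|E|-n$ gives a machine equivalent to $A$. No method can identify all $(m,n)$-machines from a smaller instance. We now treat the case where $m$ is unknown.

**Theorem 3.** *Let $\mathcal L$ be any algorithm that infers finite Mealy machines from membership and equivalence queries. Every $(m,n)$-machine $A$ can be inferred, without knowing $m$ and with arbitrary counterexamples, by at most $m+1$ runs of $\mathcal L$ on domains with at most $m+n+1$ values. Each hypothesis of $\mathcal L$ costs at most one equivalence query. The additional time and membership queries are polynomial in the size of the hypothesis and the length of the counterexample.*

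*Proof.* Start with $|E|=n+1$ and run $\mathcal L$ on $A_E$. Whenever we establish that $|E|\le m+n$, we add one value and restart. Thus $|E|\le m+n+1$ throughout. Minimize each hypothesis $\mathcal M$. If it is symmetric, fold it with $\mu=|E|-n-1\le m$. There are three cases.

*The hypothesis is not symmetric.* Comparing $\mathcal M$ with its renamed copies gives a swap $\sigma$ and a word $u$ with $\lambda_{\mathcal M}(\sigma u)\ne\sigma\lambda_{\mathcal M}(u)$. Since $A_E$ is symmetric, $u$ or $\sigma u$ is a counterexample for $\mathcal L$.

*The folding gives a machine $H$.* Ask an equivalence query for $H$, and stop if it is confirmed. Otherwise apply Lemma 3 to $A$ and $H$. It either establishes $|E|\le m+n$ or gives a word over $E$, which is a counterexample to $\mathcal M$ by Theorem 1(a).

*The folding fails on the last symbol of a word $u=a_1\cdots a_j$.* Let $(q_i,F_i)$ be the marked state after the prefix $u_i$. For $i<j$ we have $|F_i|>n$, so only the first rule was used. For each $i\le j$ and each swap $\sigma$ that moves $q_i$, find $v$ with $\lambda(q_i,\sigma v)\ne\sigma\lambda(q_i,v)$, and query $u_iv$ and $u_i\sigma(v)$. Also query $u$. Any answer that differs from $\mathcal M$ is a counterexample for $\mathcal L$.

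If all answers agree with $\mathcal M$, then each such $\sigma$ moves $r_{u_i}$. Hence all values in $E\setminus\mathrm{supp}\,r_{u_i}$ are $\simeq_{q_i}$-equivalent. We claim that $|E|\le m+n$.

Suppose not, so that $\mu=m$. For each $i\ge1$, choose $e_i\in E$ outside $\mathrm{supp}\,r_{u_{i-1}}\cup\mathrm{val}(a_i)$. By induction, $E\setminus\mathrm{supp}\,r_{u_i}\subseteq F_i$: the value $e_i$ lies in $F_{i-1}\setminus\mathrm{val}(a_i)\subseteq F_i$, and by (1) it lies outside $\mathrm{supp}\,r_{u_i}$. So $|E\setminus F_j|\le\mu$, and the failure was caused by an output value $d\in F_{j-1}\setminus\mathrm{val}(a_j)$. Swapping $d$ and $e_j$ fixes $q_{j-1}$ and $a_j$, and hence the output, so $d=e_j$. But the output of $A$ cannot contain $e_j$, by (1). This proves the claim.

In every case we finish, enlarge $E$, or give $\mathcal L$ a valid counterexample. The last can happen only finitely often in one run. □

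With $\ell$ locations, the instances given to $\mathcal L$ have at most $\ell(m+n+1)^m$ states. For $n=1$, this is smaller than the bound $\ell(2m+1)^m$ of [2] by a factor of order $2^m$.

## 7 Domains with Further Operations

We describe a domain with further operations by the group $G$ of permutations of $D$ that preserve them. We also fix a $G$-invariant family of finite *closed* sets. It is closed under intersection, and every finite set $X$ lies in a closed set; the least one is written $\langle X\rangle$. The *rank* of a finite set $Y$ is the least size of a set $X$ with $Y\subseteq\langle X\rangle$.

**Definition 2 (Admissible domain).** The domain is *admissible* if, for all closed sets $S\not\subseteq T$, there are a closed set $C\subsetneq S$ and a value $x$ such that $S=\langle C\cup\{x\}\rangle$ and $G_C$ is generated by $G_S$ and $G_{\langle C\cup T\rangle}$. □

This covers every domain with least supports in the sense of [14]. There, any subgroup containing $G_S$ and $G_W$ contains $G_{S\cap W}$ [14, Fact 9.2]. So we can let all finite sets be closed, and take $x\in S\setminus T$ and $C=S\setminus\{x\}$. We shall see that vector spaces are also admissible.

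In an admissible domain, a minimal closed support $S$ lies in every closed support $T$, since otherwise $C$ would be a smaller one. We now write $\mathrm{supp}$ for this least closed support.

An $(m,n)$-machine is now any deterministic machine whose states are locations with at most $m$ values, whose initial state holds no values, whose inputs have at most $n$ parameters, and whose functions $\delta$ and $\lambda$ commute with $G$. Behaviors are deterministic, and boundedness refers to rank. We write $f_a$ for the successor of $f$ on $a$. It is supported by $\langle\mathrm{supp}\,f\cup\mathrm{val}(a)\rangle$.

**Definition 3 (Strategy).** A *$K$-strategy* for $E\subseteq D$ is a nonempty family of maps from closed sets of rank at most $K$ into $E$, each of which is a restriction of an element of $G$. The family is closed under precomposition with elements of $G$ and under restriction to closed sets. Each member extends, within the family, to every larger closed set of rank at most $K$. □

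This is a winning strategy in an existential pebble game [18]. Following a run of the product of two machines takes $2m+n$ pebbles. For equivalence, fewer suffice, and $E$ need not have any symmetries of its own.

**Theorem 4.** *Let $D$ be admissible, and let $E\subseteq D$ have an $(m+n+1)$-strategy. Two $(m,n)$-machines that give the same outputs on all words over $E$ are equivalent on $D$.*

*Proof.* Put $k=m+n$. If $h$ is in the strategy and its domain supports $f$, let $hf=\pi f$ for any $\pi\in G$ extending $h$. The *joint rank* of several behaviors and symbols is the rank of the union of their supports and values. Call a pair $(f,g)$ of joint rank at most $k+1$ *indistinguishable* if $hf\approx hg$ for every $h$ in the strategy whose domain supports both. This relation is symmetric and $G$-invariant, and it has two further properties.

1. If $(f,g)$ and $(g,e)$ are indistinguishable, and $f,g,e$ have joint rank at most $k+1$, then $(f,e)$ is indistinguishable.
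2. If $(f,g)$ is indistinguishable, and $f,g,a$ have joint rank at most $k+1$, then $f$ and $g$ give the same output on $a$, and $(f_a,g_a)$ is indistinguishable.

For both, restrict a given map to the closure of the supports of the pair in the conclusion. Then extend it to the closure of all supports and values in the premise. Property 1 follows from transitivity of $\approx$. Property 2 follows because the image of $a$ is a symbol over $E$, and at least one such map exists.

We prove by induction on depth that an indistinguishable pair $(f,g)$ of bounded behaviors, of joint rank at most $k$, has $f=g$. Applied to the initial behaviors, this proves the theorem. Depth $0$ is trivial.

Let $S$ and $T$ be the supports of $f$ and $g$. Suppose that $S\not\subseteq T$, and take $C$ and $x$ from Definition 2. For $\pi\in G_C$ we have $\pi S=\langle C\cup\{\pi x\}\rangle$. So adjoining $\pi S$ to a set containing $S$ raises its rank by at most one.

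*The pair $(f,\pi f)$ is indistinguishable for all $\pi\in G_C$.* Let $\Gamma$ be the set of $\pi\in G_C$ for which this holds. For $\pi,\rho\in\Gamma$, the behaviors $f,\pi f,\pi\rho f$ have joint rank at most $m+2\le k+1$. By symmetry, invariance and Property 1, $\Gamma$ is a group. It clearly contains $G_S$. If $\pi\in G_{\langle C\cup T\rangle}$, then $\pi g=g$, so $(f,g)$ and $(g,\pi f)$ are indistinguishable. The three behaviors have joint rank at most $k+1$, so $\pi\in\Gamma$. By admissibility, $\Gamma=G_C$.

Fix a symbol $a$. For $\pi\in G_C$, the joint rank of $f,\pi f,a$ is at most $k+1$. By Property 2,

$$f\text{ and }\pi f\text{ give the same output on }a,\text{ and }(f_a,(\pi f)_a)\text{ is indistinguishable.}\tag{4}$$

*The set $U=\langle C\cup\mathrm{val}(a)\rangle$ supports $f_a$.* Otherwise, apply Definition 2 to $S'=\mathrm{supp}\,f_a$ and $U$, obtaining $C'\subsetneq S'$. Let $\rho\in G_{\langle C'\cup U\rangle}$. Since $\rho$ fixes $C$ and $a$, (4) shows that $(f_a,\rho f_a)$ is indistinguishable. Since $\rho$ fixes $C'$, this pair has joint rank at most $m+1\le k$. By induction, $\rho f_a=f_a$. Admissibility now shows that $C'$ supports $f_a$, contradicting the minimality of $S'$.

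For $\pi\in G_C$, both $f_a$ and $(\pi f)_a$ are therefore supported by $\langle\pi S\cup\mathrm{val}(a)\rangle$, which has rank at most $k$. By (4) and induction they are equal. As $a$ was arbitrary, $\pi f=f$. Thus $C$ supports $f$, a contradiction.

Hence $S\subseteq T$, and by symmetry $S=T$. For every $a$, the joint rank of $f,g,a$ is then at most $k$. Property 2 and induction give $f=g$. □

By Theorem 2, the number $m+n+1$ cannot be lowered when $n\le m$, even for pure equality.

We apply Theorem 4 to *uninterpreted relations*, such as access rights or links between nodes. Fix finitely many relation symbols $R$, of arities $r_R\ge1$, and allow them and their negations in guards. Let $N(m,n)$ be the least size of a structure such that equivalence of $(m,n)$-machines on it implies their equivalence on all structures. Put

$$\tau(K)=\sum_R\bigl(K^{r_R}-(K-1)^{r_R}\bigr).$$

This counts the relational atoms over $K$ variables that mention a given one of them.

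**Theorem 5.** $\;2^{\tau(m+1)}\le N(m,n)\le(m+n+1)\,2^{\tau(m+n+1)}$.

*Proof.* Let $D$ be the countable homogeneous structure in which all finite structures embed, and let $G$ be its automorphism group. Every run involves finitely many values, so equivalence on $D$ implies equivalence on all structures. Let all finite sets be closed.

To check admissibility, take $x\in S\setminus T$, $C=S\setminus\{x\}$ and $W=C\cup T$. Since $G_S$ is the stabilizer of $x$ in $G_C$, it suffices to move $x$ to any other $x'$ in its $G_C$-orbit, using $G_S$ and $G_W$. By universality and homogeneity, there is $\sigma\in G_S$ such that $\sigma W$ avoids $x'$, and $x'$ has the same relations to $\sigma W$ as $x$ has. Then $G_{\sigma W}=\sigma G_W\sigma^{-1}$ contains an element sending $x$ to $x'$.

Let $K=m+n+1$. The elements of $E$ are the pairs $(i,\theta)$, where $i\in\{1,\dots,K\}$ is a *color*, and $\theta$ assigns a bit to each atom $R(j_1,\dots,j_r)$ over colors that mentions $i$. There are $K2^{\tau(K)}$ elements. Consider a tuple in which distinct elements have distinct colors. Let $R$ hold of it if the bits that its distinct elements assign to the corresponding atom have odd sum. Let $R$ be false of all other tuples. Regard $E$ as a substructure of $D$.

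Take all embeddings of subsets of $D$ with at most $K$ elements into $E$ whose images have distinct colors. To extend one by a new element, choose an unused color. Each relation involving the new element is controlled by its own bit of $\theta$, which we set as required. So these embeddings form a $K$-strategy, and Theorem 4 gives the upper bound.

For the lower bound, let a machine store $m$ distinct values. It then expects, in a fixed order, one unstored value for each of the $2^{\tau(m+1)}$ ways of satisfying the atoms that involve this value and possibly the stored ones. It says *yes* only after seeing them all. On a structure with fewer elements, it agrees with the machine that always says *no*. □

Suppose that the largest arity is $r\ge2$, attained by $s$ symbols. For fixed $n$, the theorem gives

$$\log_2N(m,n)=(1+o(1))\,s\,r\,m^{r-1}.$$

The same construction with $2m+n$ pebbles has an exponent that is asymptotically $2^{r-1}$ times as large.

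Finally, let values be vectors over a fixed finite field, for example bit vectors with exclusive or. Guards may contain linear equations and their negations. Assignments and outputs may contain linear combinations. Here no spare dimension is needed.

**Theorem 6.** *If two such $(m,n)$-machines are equivalent on a space of dimension $m+n$, they are equivalent on all spaces over the field. No smaller dimension suffices.*

*Proof.* Let $D$ have countably infinite dimension, let $G$ be its group of linear automorphisms, and let the closed sets be the finite subspaces. This domain is admissible. Given $S\not\subseteq T$, take a hyperplane $C$ of $S$ containing $S\cap T$, a vector $x\in S\setminus C$, and $W=C+T$. Then $S\cap W=C$. The groups $G_S$ and $G_W$ are transitive on $D\setminus S$ and $D\setminus W$, which overlap and cover $D\setminus C$. As $G_S$ is the stabilizer of $x$ in $G_C$, they generate $G_C$. So least closed supports exist.

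Let $E$ be a subspace of dimension $m+n$. We repeat the proof of Lemma 1, with spans in place of unions and dimensions in place of sizes. Only the choice of $C$ and the derivation of (2) change.

If $S\not\subseteq T$, take a hyperplane $W$ of $E$ containing $T$ but not $S$. Put $C=S\cap W$ and choose $x\in S\setminus C$. Since $\dim W=m+n-1>\dim C$, there is $w\in W\setminus C$. Some automorphism preserves $E$, fixes $W$, and sends $x$ to $y=x+w$. It fixes $g$, so $f^y\approx g\approx f^x$.

The vectors $x,y$ are independent modulo $C$. Every such pair in $E$ is their image under an element of $G_C$ preserving $E$, so (2) holds for independent pairs. If $z,z'\in E\setminus C$ are dependent modulo $C$, some vector of $E$ is independent of each, because $\dim E/C\ge2$. Transitivity then gives (2) for them too. The rest of the proof is unchanged.

For the lower bound, let a machine store $m$ vectors, and say *yes* if these and the $n$ parameters of the next input are linearly independent. In smaller dimension it always says *no*. □

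## 8 Conclusions and Future Work

We have determined exactly how many data values are needed to identify a Symbolic Mealy machine, and shown how to recover the machine from that many values. Equivalence needs at most one value more than the $m+n$ that a single machine can inspect in one step. The same principle holds, in terms of pebbles, for all admissible domains.

Some questions remain. When $n>m$, our treatment of arbitrary counterexamples uses one value more than the cutoff. For uninterpreted relations, we have determined only the leading term of the exponent. Time-stamps need a different kind of bound, depending on the number of locations, since a machine with one variable can demand an increasing sequence of any fixed length.
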